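\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gn}{\mathbb{G}(n,\tfrac12)}
\newcommand{\sdpval}{\mathsf{sdpval}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of the Degree-4 SOS Lower Bound\\ for Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the degree-4 Sum-of-Squares relaxation of the clique problem has value $\Omega(\sqrt n)$ on $\Gn$, except with exponentially small probability. This contains the $\tilde\Omega(\sqrt n)$ bound of Raghavendra and Schramm.

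Our witness is a variant of theirs and of the one found by Hopkins, Kothari and Potechin. We expand its quadratic form directly. Up to a small error, the result is a Frobenius norm plus two $3\times3$ Hankel forms, which are positive because their entries are moments of the exponential distribution. The proof needs no eigenspace decomposition, no Schur complement and no counting of labelled walks.
\end{abstract}

\section{Introduction}

The Maximum Clique problem asks for a largest set of pairwise adjacent vertices in a graph. Its average-case study goes back to Karp \cite{Karp76}. A graph drawn from $\Gn$ typically has clique number about $2\log_2 n$, yet known efficient algorithms find cliques of only half that size.

In the \emph{planted clique problem} \cite{Jerrum92,Kucera95}, one must tell such a graph from one to which a clique on $k$ random vertices has been added. The spectral algorithm of Alon, Krivelevich and Sudakov \cite{AKS98} succeeds for $k=\Omega(\sqrt n)$. Feige and Krauthgamer \cite{FK03} proved that a constant number of rounds of the Lov\'asz--Schrijver hierarchy gains only a constant factor.

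For the stronger Sum-of-Squares (SOS) hierarchy, the first lower bounds are due to Meka, Potechin and Wigderson \cite{MPW15}. At degree 4, Deshpande and Montanari \cite{DM15} reached $\tilde\Omega(n^{1/3})$, and an argument of Kelner (see \cite{HKP15}) shows that their witness goes no further. Raghavendra and Schramm \cite{RS15}, and independently Hopkins, Kothari and Potechin \cite{HKP15}, corrected the witness and obtained $\tilde\Omega(\sqrt n)$. Barak et al.\ \cite{BHKKMP16} then introduced pseudo-calibration and proved a bound of $n^{1/2-o(1)}$ at every degree $o(\log n)$. Recently Xu, Fu, Qiao and Tao \cite{XFQT26} removed the logarithmic loss at degree 4. The works \cite{HKP15,XFQT26} also impose the clique size as an exact constraint. We treat the program of \cite{RS15}, which has no such constraint but requires every entry to lie in $[0,1]$.

The purpose of this paper is to give a simple proof of the following theorem.

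\begin{theorem}\label{thm:informal}
With probability $1-O(4^{-n})$ over $G\sim\Gn$, the degree-4 SOS relaxation of the clique problem on $G$ has value $\Omega(\sqrt n)$.
\end{theorem}

The main theorem of \cite{RS15} is the same statement with value $\sqrt n/\operatorname{polylog} n$ and probability $1-O(n^{-4})$.

The earlier degree-4 proofs isolate the block of the witness indexed by pairs and split it along subspaces. In \cite{RS15} these are the three eigenspaces of an association scheme and a further random subspace, and the other blocks are handled by a Schur complement. The proof in \cite{XFQT26}, which is the closest to ours, separates the incidence space from its kernel, retains an exact positive square, and finally extends from the pair block to the whole matrix. We also read the correction as a square, but we need neither a splitting nor an extension. We evaluate the whole quadratic form at once and find that its large terms fill out two Hankel matrices. The correction of \cite{RS15,HKP15} supplies the one entry that would otherwise be missing.

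The small terms are controlled by a single norm bound, proved in full in Section~\ref{sec:conc}. The only outside facts we use are Khintchine's inequality and the standard net bound for the norm of a symmetric matrix.

\subsection{Notation}

The graph $G$ has vertex set $[n]$, with $n\ge 6$. We write $\one$ for the all-ones vector, $J=\one\one^\top$, and $\diag(M)$ for the vector of diagonal entries of $M$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The symbol $O(x)$ stands for a quantity of absolute value at most an absolute constant times $x$.

Let $A$ be the signed adjacency matrix: $A_{ab}=1$ on edges, $A_{ab}=-1$ on non-edges, and $A_{aa}=0$. Then $B=J-I+A$ is twice the usual adjacency matrix. For $S\subseteq[n]$ and $i\in[n]$, put
\[
B_S=\prod_{a,b\in S,\ a<b}B_{ab},\qquad A_{iS}=\prod_{a\in S}A_{ia}.
\]
Thus $B_S\ge0$, and $B_S=0$ unless $S$ is a clique. Also $A_{iS}=0$ if $i\in S$, and $A_{iS}=\pm1$ otherwise.

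\subsection{Organization}

Section~\ref{sec:overview} states the program, motivates the witness and checks the linear constraints. Section~\ref{sec:main} proves that the witness is positive semidefinite (PSD). Section~\ref{sec:conc} proves the norm bounds used there.

\section{Preliminaries and Proof Overview}\label{sec:overview}

\subsection{The Degree-4 SOS Relaxation}

The variable is a matrix $X$ whose rows and columns are indexed by the subsets of $[n]$ of size at most 2. As in \cite{RS15}, let $\sdpval(G)$ be the optimum of
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_{a\in[n]}X_{\{a\},\{a\}}\\
\text{subject to}\quad&X_{S_1,S_2}\in[0,1]&&\text{for all }S_1,S_2,\\
&X_{S_1,S_2}=X_{S_3,S_4}&&\text{if }S_1\cup S_2=S_3\cup S_4,\\
&X_{S_1,S_2}=0&&\text{if }S_1\cup S_2\text{ is not a clique},\\
&X_{\emptyset,\emptyset}=1,\quad X\succeq0.
\end{aligned}
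\end{equation}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
For some absolute constant $\eps>0$,
\[
\mathbb{P}_{G\sim\Gn}\bigl\{\sdpval(G)\ge\eps\sqrt n\bigr\}\ge1-O(4^{-n}).
\]
\end{theorem}

\subsection{The Uncorrected Witness}\label{sec:stats}

Up to normalization, the witness of \cite{FK03,DM15} is $X_{S_1,S_2}=\alpha_{|S_1\cup S_2|}B_{S_1\cup S_2}$, with parameters $\alpha_0=1$ and $\alpha_1,\dots,\alpha_4>0$. The whole difficulty is to show that $v^\top Xv\ge0$ for every test vector $v$.

For this witness, and for ours, the rows and columns indexed by non-edges vanish. We therefore always assume that $v_{\{a,b\}}=0$ on non-edges. Let $V$ be the symmetric matrix with $V_{ab}=v_{\{a,b\}}$ for $a\neq b$ and $V_{aa}=0$. Our assumption gives
\begin{equation}\label{eq:support}
V_{ab}A_{ab}=V_{ab},\qquad V_{ab}B_{ab}=2V_{ab}.
\end{equation}
We attach to $v$ three vectors in $\R^n$ and three scalars:
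\begin{equation}\label{eq:stats}
\begin{aligned}
u_0&=(v_{\{a\}})_{a\in[n]},&\qquad u_1&=2V\one,&\qquad u_2&=\diag(AVA),\\
z_0&=v_\emptyset,& z_1&=\one^\top u_0,& z_2&=\one^\top V\one.
\end{aligned}
\end{equation}

\subsection{The Missing Entry}

Given one more parameter $\alpha_5$, consider the form
\begin{equation}\label{eq:Phi}
\Phi(v)=\sum_{p,q=0}^2\alpha_{p+q}\,z_pz_q+\sum_{p,q=0}^2\alpha_{p+q+1}\ip{u_p,u_q}+\alpha_2\|V\|_F^2 .
\end{equation}
It is nonnegative whenever the Hankel matrices
\[
\begin{pmatrix}\alpha_0&\alpha_1&\alpha_2\\ \alpha_1&\alpha_2&\alpha_3\\ \alpha_2&\alpha_3&\alpha_4\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\alpha_1&\alpha_2&\alpha_3\\ \alpha_2&\alpha_3&\alpha_4\\ \alpha_3&\alpha_4&\alpha_5\end{pmatrix}
\]
are PSD, as they are when the $\alpha_j$ are the moments of a positive random variable.

For the uncorrected witness, the calculation of Section~\ref{sec:main} gives $v^\top Xv\approx\Phi(v)$, but with $0$ in place of $\alpha_5$. The second matrix is then indefinite. This is how Kelner's obstruction appears in our coordinates. The missing term is
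\[
\alpha_5\|u_2\|^2=\sum_{a,b,c,d}V_{ab}V_{cd}\cdot\alpha_5\sum_iA_{ia}A_{ib}A_{ic}A_{id},
\]
which suggests replacing $\alpha_4$ by $\alpha_4+\alpha_5\sum_iA_{iS}$ on each 4-clique $S$. This is the correction of \cite{RS15,HKP15}. We add one further term, whose only role is to keep the entries nonnegative. Up to constants, both terms also occur in the pseudo-calibration expansion of \cite{BHKKMP16}.

\subsection{The Corrected Witness}

\begin{definition}\label{def:witness}
Let $0<\eps\le\frac16$, $\kappa=\eps/\sqrt n$ and $\alpha_j=j!\,\kappa^j$. For $|S|\le3$ put $w_S=\alpha_{|S|}$, and for $|S|=4$ put
\[
w_S=\alpha_4+\alpha_5\sum_iA_{iS}+\frac{\alpha_6}{2}\sum_{i\ne j}A_{iS}A_{jS},
\]
where the last sum is over ordered pairs. The witness is $X_{S_1,S_2}=w_{S_1\cup S_2}B_{S_1\cup S_2}$.
\end{definition}

\begin{proposition}\label{prop:linear}
If $X\succeq0$, then $X$ is feasible for \eqref{eq:sdp} and has objective value $\eps\sqrt n$.
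\end{proposition}

\begin{proof}
The equality constraints hold by construction, and the objective value is $n\kappa=\eps\sqrt n$. For $|S|=4$ and $\rho=\kappa\sum_iA_{iS}$, we have
\[
\kappa^{-4}w_S=24+120\rho+360\bigl(\rho^2-\kappa^2(n-4)\bigr)\ge 14+10(1+6\rho)^2-360\eps^2>0.
\]
So all entries of $X$ are nonnegative. The diagonal entries belong to $\{1,\kappa,4\kappa^2,0\}$ and are at most 1. Since $X\succeq0$, every entry is at most 1.
\end{proof}

\section{Proof of the Main Result}\label{sec:main}

We show that $v^\top Xv=\Phi(v)+O(\eps N)$, where
\[
N=\kappa\|u_0\|^2+\kappa^3\|u_1\|^2+\kappa^2\|V\|_F^2,
\]
and then that $\Phi(v)$ is at least a positive constant times $N$. No implied constant depends on $\eps$.

\paragraph{Norm bounds.}
We use the language of graph matrices \cite{AMP16}. A \emph{shape} is a simple graph $H$ on the vertex set $[h]$, with $h\in\{4,5,6\}$. It defines the $n^2\times n^2$ matrix
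\begin{equation}\label{eq:MH}
M_H\bigl((a,b),(c,d)\bigr)=\sum_{\phi}\ \prod_{st\in E(H)}A_{\phi(s)\phi(t)},
\end{equation}
where $\phi$ runs over the injections $[h]\to[n]$ sending $1,2,3,4$ to $a,b,c,d$. Call $H$ \emph{covered} if it contains two vertex-disjoint paths from $\{1,2\}$ to $\{3,4\}$ that together visit every vertex. By Lemma~\ref{lem:norm}, with probability $1-O(4^{-n})$,
\begin{equation}\label{eq:good}
\|A\|=O(\sqrt n),\qquad\text{and}\qquad\|M_H\|=O\bigl(n^{(h-2)/2}\bigr)\ \text{ for every covered shape }H.
\end{equation}
For the rest of this section we fix a graph satisfying \eqref{eq:good}, and a test vector $v$ as in Section~\ref{sec:stats}.

\subsection{The Contribution of Disjoint Pairs}

Let $Q$ be the part of $v^\top Xv=\sum v_{S_1}v_{S_2}X_{S_1,S_2}$ in which $S_1$ and $S_2$ are disjoint pairs.

\begin{lemma}\label{lem:Q}
$Q=\alpha_4z_2^2+2\alpha_4\ip{u_1,u_2}+\alpha_5\|u_2\|^2+O(\eps N)$.
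\end{lemma}

\begin{proof}
Each $(S_1,S_2)$ can be written as $(\{a,b\},\{c,d\})$ in four ways. By \eqref{eq:support}, the resulting factor $\frac14$ cancels $B_{ab}B_{cd}$, so
\[
Q=\sum_{a,b,c,d\text{ distinct}}V_{ab}V_{cd}\,(1+A_{ac})(1+A_{ad})(1+A_{bc})(1+A_{bd})\,w_{\{a,b,c,d\}}.
\]
For $L\subseteq\{13,14,23,24\}$, let $H(h,L)$ be the shape on $[h]$ consisting of the edges in $L$ and all edges between $[4]$ and $[h]\setminus[4]$. Multiplying out, and viewing $V$ as a vector of length $n^2$,
\[
Q=\sum_{h=4}^6\frac{\alpha_h}{(h-4)!}\sum_L\ip{V,M_{H(h,L)}V}.
\]

\emph{Covered shapes.} The shape $H(h,L)$ is covered in each of the following cases:
\begin{itemize}
\item $h=4$ and $L$ contains two disjoint edges;
\item $h=5$ and $L\neq\emptyset$ (take an edge of $L$, and join the other two vertices of $[4]$ through $5$);
\item $h=6$ (take the paths $1,5,3$ and $2,6,4$).
\end{itemize}
By \eqref{eq:good}, each such term is $O(\kappa^hn^{(h-2)/2})\|V\|_F^2=O(\eps^{h-2}N)$. Two cases remain.

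\emph{The case $h=4$, with no two disjoint edges in $L$.} We extend the sum to all $(a,b,c,d)\in[n]^4$. Terms with $a=b$ or $c=d$ vanish. The terms with $a=c$ have total absolute value at most $\sum_a(\sum_b|V_{ab}|)^2\le n\|V\|_F^2$, and likewise for $a=d$, $b=c$ and $b=d$. Now $L$ is empty, a single edge (four choices), or two edges with a common endpoint (four choices). By symmetry, the extended sums are respectively
\[
\sum V_{ab}V_{cd}=z_2^2,\qquad
\sum V_{ab}V_{cd}A_{ac}=\tfrac14u_1^\top Au_1,\qquad
\sum V_{ab}V_{cd}A_{ac}A_{ad}=\tfrac12\ip{u_1,u_2}.
\]
This case therefore contributes $\alpha_4\bigl(z_2^2+u_1^\top Au_1+2\ip{u_1,u_2}+O(n)\|V\|_F^2\bigr)$.

\emph{The case $h=5$, with $L=\emptyset$.} For a symmetric matrix $Y$ with zero diagonal, inclusion--exclusion gives
\[
\sum_{a,b,c,d\text{ distinct}}Y_{ab}Y_{cd}=(\one^\top Y\one)^2-4\|Y\one\|^2+2\|Y\|_F^2.
\]
Apply this to $Y^{(i)}_{ab}=A_{ia}V_{ab}A_{ib}$ and sum over $i$. The left sides add up to $\ip{V,M_{H(5,\emptyset)}V}$. On the right, $\one^\top Y^{(i)}\one$ is the $i$th entry of $u_2$, while
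\[
\sum_i\|Y^{(i)}\one\|^2\le\|VA\|_F^2=O(n)\|V\|_F^2,\qquad\sum_i\|Y^{(i)}\|_F^2\le n\|V\|_F^2.
\]
This case therefore contributes $\alpha_5\bigl(\|u_2\|^2+O(n)\|V\|_F^2\bigr)$.

Finally, $\alpha_4u_1^\top Au_1=O(\eps\kappa^3\|u_1\|^2)$ and $(\alpha_4+\alpha_5)n\|V\|_F^2=O(\eps^2\kappa^2\|V\|_F^2)$. Both are $O(\eps N)$.
\end{proof}

\subsection{The Full Quadratic Form}

\begin{proposition}\label{prop:form}
$v^\top Xv=\Phi(v)+O(\eps N)$.
\end{proposition}

\begin{proof}
Sort the terms $v_{S_1}v_{S_2}X_{S_1,S_2}$ by the sizes of $S_1$, $S_2$ and $S_1\cap S_2$. Using \eqref{eq:support}, we get the exact identity
\begin{align*}
v^\top Xv={}&z_0^2+2\alpha_1z_0z_1+2\alpha_2z_0z_2&&\text{($S_1$ or $S_2$ empty)}\\
&+\alpha_1\|u_0\|^2+\alpha_2u_0^\top Bu_0&&\text{(two singletons)}\\
&+2\alpha_2\ip{u_0,u_1}+2\alpha_3\ip{u_0,\diag(BVB)}&&\text{(a singleton and a pair)}\\
&+\alpha_2\|V\|_F^2+4\alpha_3\Tr(VBV)+Q&&\text{(two pairs).}
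\end{align*}
Substitute $B=J+(A-I)$. Since $\diag(AV)=\diag(VA)=V\one$ by \eqref{eq:support},
\begin{align*}
u_0^\top Bu_0&=z_1^2+u_0^\top(A-I)u_0,\\
\ip{u_0,\diag(BVB)}&=z_1z_2+\ip{u_0,u_2}+u_0^\top(A-2I)u_1,\\
4\Tr(VBV)&=\|u_1\|^2+4\Tr\bigl(V(A-I)V\bigr).
\end{align*}
We have $\kappa(\|A\|+2)=O(\eps)$. So the last terms of these three lines, multiplied by their coefficients $\alpha_2$, $2\alpha_3$ and $\alpha_3$, are
\[
O(\eps\kappa\|u_0\|^2),\qquad O(\eps\kappa^2\|u_0\|\|u_1\|),\qquad O(\eps\kappa^2\|V\|_F^2).
\]
Each is $O(\eps N)$, the middle one because $2\kappa^2\|u_0\|\|u_1\|\le\kappa\|u_0\|^2+\kappa^3\|u_1\|^2$. After we insert Lemma~\ref{lem:Q}, the remaining terms are exactly those of \eqref{eq:Phi}.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrices $\bigl((p+q)!\bigr)_{p,q=0}^2$ and $\bigl((p+q+1)!\bigr)_{p,q=0}^2$ are the Gram matrices of $1,t,t^2$ for the measures $e^{-t}\,dt$ and $te^{-t}\,dt$ on $(0,\infty)$. Hence both are $\succeq\delta I$ for an absolute constant $\delta\in(0,1]$. Apply the first to $(z_0,\kappa z_1,\kappa^2z_2)$, and the second to each coordinate of $(u_0,\kappa u_1,\kappa^2u_2)$. This gives
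\[
\Phi(v)\ge\delta\sum_{p=0}^2\kappa^{2p+1}\|u_p\|^2+2\kappa^2\|V\|_F^2\ge\delta N.
\]
By Proposition~\ref{prop:form}, there is an absolute constant $C>0$ such that $v^\top Xv\ge(\delta-C\eps)N$ for all $v$ whenever \eqref{eq:good} holds. Take $\eps=\min(\frac16,\delta/C)$. Then $X\succeq0$ with probability $1-O(4^{-n})$, and Proposition~\ref{prop:linear} gives $\sdpval(G)\ge\eps\sqrt n$.
\end{proof}

\section{Concentration of Graph Matrices}\label{sec:conc}

It remains to prove \eqref{eq:good}. The bounds themselves are known: up to logarithms they follow from \cite{AMP16}, and in expectation they are a special case of \cite[Theorem~1.3]{XFQT26}. The latter work also builds on disjoint paths and on moments of independent matrices, and it notes that the cases needed at degree 4 have short proofs.

We use the random vertex partition of \cite{AMP16}. After partitioning, deleting an edge of the shape can only increase the expected trace moments. So we may delete everything except the two paths, and then only the moments of $\|A\|$ are needed. We begin with the standard bound on these.

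\begin{lemma}\label{lem:A}
For every even $m$ with $2n\le m\le8n$, we have $\E\|A\|^m\le(24\sqrt n)^m$.
\end{lemma}

\begin{proof}
There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|M\|\le2\max_{x\in\mathcal N}|x^\top Mx|$ for every symmetric $n\times n$ matrix $M$ \cite[Lemmas 5.2 and 5.4]{Vershynin12}. Khintchine's inequality states that $\E(\sum_ic_i\sigma_i)^m\le(m\sum_ic_i^2)^{m/2}$ for independent uniform signs $\sigma_i$ and even $m$. For a unit vector $x$, the sum $x^\top Ax=\sum_{a<b}2x_ax_bA_{ab}$ has this form with $\sum_i c_i^2\le2$. Therefore
\[
\E\|A\|^m\le9^n\,2^m(2m)^{m/2}\le(72m)^{m/2}\le(24\sqrt n)^m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:norm}
The bounds \eqref{eq:good} hold with probability $1-O(4^{-n})$.
\end{lemma}

\begin{proof}
Let $H$ be a covered shape on $[h]$, and let $P$ be the subgraph formed by its two paths. Then $P$ has $h-2$ edges.

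\emph{Partitioning.} Given a coloring $\chi:[n]\to[h]$, say that a map $\phi:[h]\to[n]$ \emph{respects} $\chi$ if $\chi(\phi(s))=s$ for all $s$. Such a map is automatically injective. Define $M_H^\chi$ as in \eqref{eq:MH}, keeping only the maps that respect $\chi$. A fixed injection respects a uniformly random coloring with probability $h^{-h}$, so $M_H=h^h\E_\chi M_H^\chi$. By convexity,
\begin{equation}\label{eq:color}
\E\|M_H\|^{2n}\le(h^h)^{2n}\max_\chi\E\|M_H^\chi\|^{2n}.
\end{equation}

\emph{Deleting edges.} Fix $\chi$. Different edges of $H$ use entries of $A$ between different pairs of color classes, and these entries are independent. Hence
\[
\E\Tr\Bigl[\bigl(M_H^\chi(M_H^\chi)^\top\bigr)^n\Bigr]=\sum_{\phi_1,\dots,\phi_{2n}}\ \prod_{st\in E(H)}\E\Bigl[\,\prod_{k=1}^{2n}A_{\phi_k(s)\phi_k(t)}\Bigr].
\]
The sum is over sequences of maps respecting $\chi$ in which $\phi_k$ and $\phi_{k+1}$ agree on $\{3,4\}$ for odd $k$ and on $\{1,2\}$ for even $k$, with $\phi_{2n+1}=\phi_1$. This range does not depend on the edges of $H$. Each expectation on the right is that of a monomial in independent uniform signs, so it equals $0$ or $1$. Replacing $H$ by $P$ therefore cannot decrease the sum, and
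\begin{equation}\label{eq:delete}
\E\|M_H^\chi\|^{2n}\le\E\Tr\Bigl[\bigl(M_P^\chi(M_P^\chi)^\top\bigr)^n\Bigr]\le n^2\,\E\|M_P^\chi\|^{2n}.
\end{equation}

\emph{Two paths.} Let $D_s$ be the diagonal $0/1$ matrix that indicates the color class $\chi^{-1}(s)$. To a path $s_0,\dots,s_\ell$ associate the matrix $D_{s_0}AD_{s_1}A\cdots AD_{s_\ell}$, which has norm at most $\|A\|^\ell$. The two paths of $P$ partition $[h]$, so $M_P^\chi$ is the tensor product of their two matrices, possibly with the columns permuted by $(c,d)\mapsto(d,c)$. Thus $\|M_P^\chi\|\le\|A\|^{h-2}$.

Combining this with \eqref{eq:color}, \eqref{eq:delete}, the bound $n^2\le2^{2n}$, and Lemma~\ref{lem:A} for $m=2n(h-2)$, we obtain
\[
\E\|M_H\|^{2n}\le\bigl(2h^h(24\sqrt n)^{h-2}\bigr)^{2n}.
\]
By Markov's inequality, $\|M_H\|\le4h^h(24\sqrt n)^{h-2}$ except with probability at most $4^{-n}$. In the same way, Lemma~\ref{lem:A} for $m=2n$ gives $\|A\|\le48\sqrt n$ except with probability at most $4^{-n}$. A union bound over the finitely many shapes completes the proof.
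\end{proof}

\end{document}
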